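# The Learning Curve of HopSkipJumpAttack: An Exact Law and an Efficiency of 24/25

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-based attack is judged by the distortion it reaches after $Q$ label queries. We compute this distortion exactly for the $\ell_2$ version of HopSkipJumpAttack when the dimension $d$ is large and $Q=O(d)$. For smooth classifiers that depend on finitely many linear features, the distortion within a basin, relative to the optimum of that basin, is a ratio of two Bessel functions. The ratio does not depend on the classifier. Its large-budget tail, $1+\sqrt{\pi d/(48Q)}$, persists on convex regions that are curved in every direction. We then compare the attack with all other adaptive attacks. For $Q\ll d$, its published hyperparameters attain exactly $24/25$ of the minimax query efficiency, and multiplying its step size by $\sqrt{3/2}$ makes it asymptotically optimal.

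## I. Introduction

An attacker who sees only the predicted label of a classifier can still find adversarial examples, by walking along the decision boundary toward the original input [2]. Queries are the scarce resource in this threat model. Attacks are therefore compared through their *learning curves*, which plot distortion against the number of queries.

HopSkipJumpAttack (HSJA), due to Chen, Jordan and Wainwright [1], is a standard baseline in such comparisons. At iteration $t$ it estimates the normal to the boundary from $100\sqrt t$ random probes. It takes a step of relative size $t^{-1/2}$ along the estimate and returns to the boundary by binary search.

The convergence theorem of [1] concerns a different process. It assumes the exact normal and a relative step $t^{-q}$ with $q\in(1/2,1)$. The implemented exponent is outside this range, and the implemented direction is almost orthogonal to the normal. With 100 probes at ImageNet resolution, the cosine between the two is about $0.02$.

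In this paper, we ask what the implemented algorithm achieves. Does its learning curve have a formula, and how much of the information in its queries does it waste? Our contributions are as follows.

- We derive the learning curve in closed form for budgets up to any multiple of $d$, on a class of smooth and possibly nonconvex classifiers.
- We show that its large-budget tail is independent of curvature, even when all $d-1$ principal curvatures are nonzero.
- We prove a sharp lower bound for all adaptive attacks, against which the published algorithm has efficiency $24/25$. Changing one constant raises the efficiency to $1$.
- We show that every exponent $q\in(1/2,1)$ has efficiency zero.

**Roadmap.** Section II reviews earlier work, and Section III fixes the algorithm and the asymptotic regime. Section IV gives the learning curve, and Section V gives the efficiency. Section VI discusses limitations. All proofs are in the Appendix.

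## II. Related work

### A. Decision-based attacks

Cheng et al. [3] give a stationarity rate for Sign-OPT. Rahmati et al. [4] prove convergence of GeoDA under bounded curvature and bound its accumulated estimation error. The accuracy of a single estimate of the normal is studied in [1], [5], [6], and with surrogate priors in [10]. In particular, the cosine $\sqrt{2B/(\pi d)}$ for a batch of $B\ll d$ probes agrees with an approximation of Simon-Gabriel et al. [6]. Liu et al. [11] give alignment guarantees for sign-flipping $\ell_\infty$ attacks.

Closest in aim is the work of Gesny, Giboulot and Furon [9], who derive theoretical distortion curves and query allocations for SurFree [7] and CGBA [8]. We treat the full HSJA iteration on curved boundaries and compare its leading constant with that of the best possible attack. Głuch and Urbanke [12] obtain query lower bounds by counting transcripts. We use that idea in Theorem 3(b), but it does not give the sharp constant of Theorem 3(a).

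### B. Stochastic optimization and one-bit estimation

Reducing a high-dimensional stochastic algorithm to an equation for a few overlaps is a classical method [13], [14]. It is also familiar that the stationary excess loss of gradient descent with isotropic noise does not depend on the Hessian; see, e.g., the fluctuation–dissipation relations in [15]. Theorem 2 is an analogue for HSJA.

Kipnis and Duchi [16] show that adaptive one-bit estimation of a scalar Gaussian mean from fresh samples loses a factor $\pi/2$. We meet the same factor for noiseless queries about a single high-dimensional vector. Our argument follows the martingale of posterior means, a device used for communication protocols in [17], and applies an inequality of Hargé [18].

## III. An asymptotic framework

Place the original input at $0\in\mathbb R^d$, and write $\|\cdot\|$ for the Euclidean or operator norm. A point $x$ is *adversarial* if $S(x)>0$, and the origin is not adversarial. A query returns $\phi(x)=1$ at adversarial points and $-1$ elsewhere. Inputs are not clipped to a box.

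Fix $\lambda,\beta,B_0>0$. Given a threshold $\theta$ and an adversarial point $\tilde x_0$, HSJA repeats three steps for $t=1,2,\dots$.

1. **Boundary search.** Bisect the segment $[0,\tilde x_{t-1}]$ until the bracket has length at most $\theta\|\tilde x_{t-1}\|$. Let $x_t$ be its adversarial endpoint.
2. **Gradient-direction estimation.** Draw $B_t=\lceil B_0t^\beta\rceil$ independent uniform unit vectors $u_i$. Query $\phi_i=\phi(x_t+\delta_tu_i)$, where $\delta_t=\|\tilde x_{t-1}\|/d$. Let $v_t$ be the unit vector along $\sum_i(\phi_i-\bar\phi)u_i$, where $\bar\phi$ is the mean label. If the sum vanishes, take any unit vector in the span of the $u_i$.
3. **Step size search.** Start from $\xi_t=\eta_t\|x_t\|$ with $\eta_t=\sqrt{\lambda/t}$. Halve $\xi_t$ until $\tilde x_t=x_t+\xi_tv_t$ is adversarial.

The published values are $\lambda=1$, $\beta=1/2$, $B_0=100$ and $\theta=d^{-3/2}$. The schedule enters our formulas only through
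$$\gamma:=\frac{\lambda}{1+\beta},$$
which equals $2/3$ for the published values.

Let $Q=\sum_{t<T}B_t$ be the number of probes used to produce $x_T$. Our results on HSJA concern the regime
$$d\to\infty,\qquad T\to\infty,\qquad Q=O(d),\qquad \theta\le d^{-3/2},\qquad \theta d\sqrt Q\to0. \tag{1}$$
The published threshold satisfies (1) when $Q=o(d)$. When $Q\asymp d$, a slightly finer threshold is required, such as $d^{-3/2}/\log d$.

The results also hold if the halving is abandoned, with $\xi_t=0$, after $\log d$ failures. With this cap and either threshold, steps 1 and 3 use $O(T\log d)$ queries. This is $o(Q)$ once $T^\beta\gg\log d$, which for the published schedule means $Q\gg\log^3d$.

## IV. The learning curve

Let $I_\nu$ be the modified Bessel function of the first kind, and define
$$R_\gamma(\kappa):=\frac{I_{(\gamma+1)/2}(\kappa)}{I_{(\gamma-1)/2}(\kappa)}.$$
The power series and the identities $I_\nu'=I_{\nu-1}-\frac\nu\kappa I_\nu$ and $I_{\nu-1}'=I_\nu+\frac{\nu-1}\kappa I_{\nu-1}$ give
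$$R_\gamma'=1-R_\gamma^2-\frac\gamma\kappa R_\gamma,\qquad R_\gamma(\kappa)\sim\frac\kappa{1+\gamma}\quad(\kappa\to0). \tag{2}$$
It follows that $0<R_\gamma(\kappa)\le\min(1,\kappa)$ for $\kappa>0$.

### A. Classifiers with finitely many features

Fix $k$ and $s\in C^2(\mathbb R^k)$, with $s(0)<0$ and $\nabla s\ne0$ wherever $s=0$. Let $S(x)=s(Ux)$, where $U$ is any $k\times d$ matrix with orthonormal rows. A zero $q$ of $s$ is *stationary* if $\nabla s(q)$ is a positive multiple of $q$.

To allow for several basins, fix a closed cone $\mathcal C\subseteq\mathbb R^k$, possibly the whole space, and put
$$\Omega(r):=\{y\in\mathcal C:\ s(y)\ge0,\ \|y\|\le r\}.$$
We assume that for some fixed $\rho_0$, the set $\Omega(\rho_0)$ contains $U\tilde x_0$, lies in the interior of $\mathcal C$, and has no stationary point of norm $\rho_0$. Let $\rho_-$ and $\rho_+$ be the smallest and largest norms of its stationary points. Every point of minimum norm in $\Omega(\rho_0)$ is stationary, so $\rho_-$ is the optimal distortion there.

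**Theorem 1.** *Under these conditions and (1), suppose that $\sqrt{d/Q}=O(\|\tilde x_0\|)$ and $\|\tilde x_0\|=o(\sqrt d)$. Let $\kappa=\sqrt{8\gamma Q/(\pi d)}$. Then*
$$\rho_--o_P(1)\ \le\ \|x_T\|\,R_\gamma(\kappa)\ \le\ \rho_++o_P(1).$$
*If $\rho_-=\rho_+=\rho$, then both $\rho/\|x_T\|$ and $\cos\angle(x_T,\nabla S(x_T))$ equal $(1+o_P(1))R_\gamma(\kappa)$. For the published schedule, this reads*
$$\frac{\|x_T\|}{\rho}=(1+o_P(1))\,\frac{I_{-1/6}(\kappa)}{I_{5/6}(\kappa)},\qquad \kappa=4\sqrt{\frac{Q}{3\pi d}}.$$

The equality $\rho_-=\rho_+$ holds for linear classifiers, for convex adversarial regions, and for any basin with a single stationary point. The cosine is the angular measure of progress used in [1]. The conditions on $\tilde x_0$ say that the start is better than random noise, which needs norm of order $\sqrt d$, but is not already of smaller order than the final distortion.

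The proof separates two motions. In feature space, the iterate moves toward the stationary points during a negligible fraction of the run. The ratio $\|Ux_t\|/\|x_t\|$ then follows equation (2). The term $1-R_\gamma^2$ comes from the signal in $v_t$, and the term $-\gamma R_\gamma/\kappa$ comes from the noise that each step adds in the remaining coordinates. See Appendix B.

### B. Boundaries curved in every direction

The standard expansion of $I_\nu$ gives $1/R_\gamma(\kappa)=1+\gamma/(2\kappa)+O(\kappa^{-2})$ for large $\kappa$. This part of the curve does not need low-dimensional structure.

**Theorem 2.** *Let $A=\{S>0\}\subset\mathbb R^d$ be convex, at distance $1$ from the origin, and contained in the ball of radius $\Lambda$ about it. Suppose that $\|\nabla S\|\ge1/\Lambda$ on $\partial A$, and that $\nabla^2S$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz. There are constants $\alpha_0$ and $C$, depending only on $\Lambda,\lambda,\beta$, with the following property. If (1) holds and $Q/d\to\alpha\ge\alpha_0$, then from any adversarial start, with probability tending to one,*
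$$\left|\,\|x_T\|-1-\sqrt{\frac{\pi\gamma}{32\alpha}}\,\right|\le C\alpha^{-3/4}.$$

For the published schedule, the excess distortion is $\sqrt{\pi d/(48Q)}$ to leading order, whatever the principal curvatures. A strongly curved direction makes displacement more costly, but it also pulls the iterate back faster, and the two effects cancel. The proof tracks a time-dependent quadratic form for which this cancellation is a telescoping sum. See Appendix C.

## V. Query efficiency

### A. A limit for every attack

Let $S(x)=s(Ux)$, where $s$ is now any measurable function on $\mathbb R^k$ with $\rho:=\inf\{\|y\|:s(y)>0\}>0$. To model an attacker with no prior on the orientation of the classifier, let $O$ be a uniformly random orthogonal map fixing $\tilde x_0$. The attacker knows $s$, $U$ and $\tilde x_0$, but not $O$. It makes $Q$ adaptive, possibly randomized queries to $\phi\circ O$ and outputs a point $x'$.

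**Theorem 3.** *Suppose that $Q\to\infty$, $\limsup Q/d<1$, and $\|U\tilde x_0\|/\|\tilde x_0\|=o(\sqrt{Q/d})$. For every attack and every $\varepsilon>0$,*
$$\mathbb P\left(\phi(Ox')=1\ \text{ and }\ \|x'\|\le(1-\varepsilon)\,\rho\sqrt{Kd/Q}\right)\to0,$$
*where one may take*

*(a) $K=\pi/2$ if the classifier is linear, that is, $k=1$ and $s(y)=y-\rho$;*

*(b) $K=4/3$ for every $s$.*

Part (a) rests on the fact that a halfspace query about a standard Gaussian vector moves its posterior mean by at most $2/\pi$ in mean square, whatever halfspace queries came before. See Appendix D.

### B. The efficiency of HopSkipJumpAttack

For $Q=o(d)$, say that an attack has *efficiency* $\mathcal E$ if its distortion is $(1+o_P(1))\rho\sqrt{\pi d/(2\mathcal EQ)}$. By Theorem 3(a), no attack has efficiency above $1$ on randomly oriented linear classifiers. Theorem 1 holds for every $U$, and hence for $UO$. Combining it with (2) gives the following.

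**Corollary 1.** *In Theorem 1, let $\mathcal C=\mathbb R^k$ and $\rho_-=\rho_+$. Suppose that $Q=o(d)$, $T^\beta\gg\log d$, $\theta=d^{-3/2}$ and $\|\tilde x_0\|\gg\sqrt{d/Q}$. Then HSJA has efficiency*
$$\mathcal E=\frac{4\gamma}{(1+\gamma)^2}.$$
*This equals $24/25$ for the published hyperparameters. It equals $1$ if their step size is multiplied by $\sqrt{3/2}$.*

The constant in Theorem 3(a) is therefore sharp, and the rescaled attack is asymptotically minimax over this class. By Theorem 3(b), on each individual classifier in the class, randomly oriented, the published attack is asymptotically within a factor $\sqrt{25\pi/64}<1.11$ of the distortion of any attack.

The number $24/25$ has a simple interpretation. With $\lambda=1$, the direction of $x_T$ is essentially the unweighted sum of the vectors $v_t$. The best weights are instead proportional to $\sqrt{B_t}\propto t^{1/4}$. The resulting Cauchy–Schwarz ratio is
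$$\Big(\int_0^1t^{1/4}\,dt\Big)^2\Big/\int_0^1t^{1/2}\,dt=\frac{24}{25}.$$

Table I evaluates the formulas. The rescaling helps at small budgets and hurts slightly at large ones.

**Table I.** Limiting distortion divided by the optimum.

| $Q/d$ | 0.01 | 0.1 | 0.5 | 2 | 10 |
|---|---|---|---|---|---|
| Published schedule ($\gamma=2/3$) | 12.83 | 4.16 | 2.05 | 1.34 | 1.10 |
| Rescaled step ($\gamma=1$) | 12.57 | 4.09 | 2.04 | 1.36 | 1.12 |
| Lower bound, Theorem 3(a) | 12.53 | 3.96 | 1.77 | – | – |

### C. Choice of step size

The exponent of the step size matters much more than its constant.

**Proposition 1.** *Let $S(x)=s(Ux)$ be as in Section V-A, with $\|U\tilde x_0\|/\|\tilde x_0\|=o(\sqrt{Q/d})$. Run HSJA under (1), but with $\eta_t=t^{-q}$ for some $q\in(1/2,1)$. Then $\|x_T\|\sqrt{Q/d}\to\infty$ in probability.*

Thus, once the normal is estimated, every step size covered by the exact-gradient theorem of [1] has efficiency zero. This supports the implemented choice $q=1/2$. See Appendix E.

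## VI. Discussion

We have computed the learning curve of HopSkipJumpAttack and compared it with the best possible one. In the small-budget regime studied here, the worst-case room for improvement is four percent of the queries. Larger gains must use something outside the model, such as a prior on the normal, richer nonlinear structure, or finite-size effects.

The results are asymptotic, and we report no experiments on trained networks. The full curve is proved for a fixed number of features and a start of norm $o(\sqrt d)$. For boundaries of full rank, we obtain only its tail, and only in the convex case. We do not know whether the constant $4/3$ in Theorem 3(b) can be raised to $\pi/2$. The $\ell_\infty$ version of the attack, whose projection clips coordinates, needs a different analysis.

## Appendix: Proofs

Throughout, $\hat x_t=x_t/\|x_t\|$ and $\sigma=\sqrt{Q/d}$. For real $t>0$, put
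$$c_t=\sqrt{\frac{2B_0t^\beta}{\pi d}},\qquad a_t=\eta_tc_t,\qquad \kappa_t=\int_0^ta_u\,du=\frac{2ta_t}{1+\beta}.$$
Since $Q\sim B_0T^{1+\beta}/(1+\beta)$, condition (1) gives, uniformly for $1\le t\le T$,
$$ta_t\asymp\sigma\,(t/T)^{(1+\beta)/2},\quad a_t\gtrsim 1/d,\quad \theta=o(a_t),\quad B_t=o(d). \tag{3}$$
It also gives $\kappa_T\sim\sqrt{8\gamma Q/(\pi d)}$.

The vector $v_t$ lies in a uniformly random $B_t$-dimensional subspace that is independent of the past. Hence every unit vector $b$ determined by the past satisfies
$$\mathbb E[\langle b,v_t\rangle^2\mid\text{past}]\le B_t/d. \tag{4}$$

### A. The gradient-direction estimate

**Lemma 1.** *For each $\varepsilon>0$ there are $\varepsilon',C>0$ with the following property. Let $n$ be a unit vector, and let $\psi:\mathbb S^{d-1}\to\{\pm1\}$ differ from $\operatorname{sign}\langle n,\cdot\rangle$ on a set of probability at most $\varepsilon'$. Form $v$ as in step 2 from $1\le B\le\varepsilon'd$ probes with labels $\psi(u_i)$. For any fixed unit vector $b$ and symmetric matrix $G$ with $\|G\|\le1$, with probability at least $1-Ce^{-\varepsilon'B}$,*
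$$\Big|\sqrt{\tfrac{\pi d}{2B}}\,\langle b,v\rangle-\langle b,n\rangle\Big|\le\varepsilon,\qquad \Big|v^\top Gv-\tfrac1d\operatorname{tr}G\Big|\le\varepsilon.$$

*Proof.* It suffices to obtain errors $O(\varepsilon)$ for small $\varepsilon$. Write $u_i=g_i/\|g_i\|$, where the $g_i\sim N(0,I/d)$ are the columns of a matrix $X$. For a fixed unit vector $w\in\mathbb R^B$, we have $Xw\sim N(0,I/d)$. Bernstein's inequality gives
$$\mathbb P\big(|w^\top X^\top GXw-\tfrac1d\operatorname{tr}G|>\varepsilon\big)\le2e^{-c\varepsilon^2d}.$$
Apply this to $G$ and to the identity, on a $1/4$-net of size at most $9^B$. Outside an event of probability $4\cdot9^Be^{-c\varepsilon^2d}$,
$$\|X^\top GX-\tfrac1d(\operatorname{tr}G)I\|\le2\varepsilon,\qquad \|X^\top X-I\|\le2\varepsilon.$$
Since $v$ is in the range of $X$, the second claim follows. We also obtain $\|\sum_iw_iu_i\|=(1+O(\varepsilon))\|w\|$ for all $w$.

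The variables $\psi(u)$, $\sqrt d\langle b,u\rangle$ and their product have bounded sub-Gaussian norms. By symmetry and Cauchy–Schwarz, their means are respectively
$$O(\varepsilon'),\qquad 0,\qquad \sqrt d\,\mathbb E|\langle n,u\rangle|\,\langle b,n\rangle+O(\sqrt{\varepsilon'}).$$
Here $d\ge1/\varepsilon'$, and $\sqrt d\,\mathbb E|\langle n,u\rangle|\to\sqrt{2/\pi}$ as $d\to\infty$. By Hoeffding's inequality, the three sample means are within $\varepsilon$ of their expectations, except with probability $6e^{-c\varepsilon^2B}$.

For small $\varepsilon'$, the unnormalized estimate therefore has norm $\sqrt B(1+O(\varepsilon))$. Its inner product with $b$ is $Bd^{-1/2}(\sqrt{2/\pi}\langle b,n\rangle+O(\varepsilon))$. Dividing gives the first claim. ∎

### B. Proof of Theorem 1

Write $y_t=Ux_t$ and $\tilde y_t=U\tilde x_t$. Let $q_t$ be the last zero of $s$ on the segment from $0$ to $y_t$. It lies in the final bracket of the search, so $\|y_t-q_t\|\le\theta\|\tilde y_{t-1}\|$. Define
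$$n_t=\frac{\nabla s(q_t)}{\|\nabla s(q_t)\|},\qquad \chi_t=\frac{\langle n_t,y_t\rangle}{\|y_t\|}\in[0,1],\qquad m_t=\frac{\|y_t\|}{\|x_t\|},$$
$$\ell_t=a_t\|x_t\|,\qquad \omega_t=\frac{\ell_t}{\|y_t\|}=\frac{a_t}{m_t}.$$
Binary search preserves directions, so $m_t=\|\tilde y_{t-1}\|/\|\tilde x_{t-1}\|$. By assumption, $m_1=O(\sigma)$.

By compactness, there is $\rho_1>\rho_0$ such that $\Omega(\rho_1)$ lies in the interior of $\mathcal C$ and has no stationary point of norm above $\rho_+$. Fix $\rho_+<\rho'<\bar\rho<\rho_0$. Again by compactness, there is $\zeta>0$ such that, for large $d$,
$$y_t\in\Omega(\rho_1),\quad \|\tilde y_{t-1}\|\le2\rho_1,\quad \|y_t\|\ge\rho'\quad\Longrightarrow\quad\chi_t\le1-\zeta. \tag{5}$$

We next choose $\varepsilon$ small, then $t_0\ge1/\varepsilon$ large, and finally $d$ large. Unless stated otherwise, constants do not depend on these three choices. Call a time $t$ *regular* if
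$$y_t\in\Omega(\rho_1),\qquad \|\tilde y_{t-1}\|\le2\rho_1,\qquad \ell_t\le\varepsilon^2,\qquad m_t\le2m_1+2\sum_{j<t}a_j.$$
At a regular time, $\rho_-a_t\le m_t\le C\sigma$, $\ell_t\ge\rho_-a_t$, and $\omega_t\le\varepsilon^2/\rho_-$.

*Step 1: The time $t_0$ is regular with probability tending to one.* For $t\le t_0$, we have $\|x_t\|\le(1+\sqrt\lambda)^{t}\|\tilde x_0\|=o(\sqrt d)$. In particular, $\ell_{t_0}\to0$. By (4), both $\|Uv_t\|$ and $|\langle\hat x_t,v_t\rangle|$ are $O_P(d^{-1/2})$ for fixed $t$. Whether or not the step is halved, it follows that
$$\|\tilde y_t-y_t\|=o_P(1),\qquad \|\tilde x_t\|\ge(1-o_P(1))\|x_t\|.$$
Binary search preserves the cone and does not increase norms. Induction over $t<t_0$ gives the other three conditions.

*Step 2: The estimate is accurate at regular times.* A probe has features $y_t+\tau\sqrt d\,Uu$, where
$$\tau=\frac{\|\tilde y_{t-1}\|}{m_td^{3/2}}=O(d^{-1/2}),\qquad \frac{\|y_t-q_t\|}\tau\le\theta d^{3/2}m_t=O(\theta d\sqrt Q)\to0.$$
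Taylor expansion at $q_t$ yields, uniformly over regular states,
$$\frac{s(y_t+\tau\sqrt d\,Uu)}{\tau\|\nabla s(q_t)\|}=\sqrt d\,\langle U^\top n_t,u\rangle+o_P(1).$$
The leading term is asymptotically standard normal. The label therefore agrees with its sign with probability tending to one.

Apply Lemma 1, with a small multiple of $\varepsilon$, to $n=U^\top n_t$. Let $b$ range over $\hat x_t$ and the rows of $U$. For $t\ge t_0$, we obtain
$$\|Uv_t-c_tn_t\|\le\varepsilon c_t,\qquad |\langle\hat x_t,v_t\rangle-c_tm_t\chi_t|\le\varepsilon c_t, \tag{6}$$
except with conditional probability $C_\varepsilon e^{-\varepsilon'B_t}$. For large $t_0$, these probabilities sum to at most $\varepsilon$.

From now on, we work on the event that $t_0$ is regular and that (6) holds at every regular $t\in[t_0,T)$. It has probability at least $1-2\varepsilon$.

*Step 3: One iteration.* Let $t\in[t_0,T)$ be regular, and drop the subscript $t$ where this is unambiguous. By (3) and (6), the unhalved step has features $\tilde y=q+\ell(n+h)$ with $\|h\|\le2\varepsilon$. For
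$$0\le\mu\le\mu_0:=(1-4\varepsilon)(2-\chi)\omega,$$
put $z=(1-\mu)\tilde y-q$. Then $\|z\|=O(\ell)$. Since $\chi(2-\chi)\le1$ and $\mu\le\varepsilon$,
$$\langle n,z\rangle\ge(1-\mu)(1-2\varepsilon)\ell-\mu\chi\|y\|\ge\varepsilon\ell.$$
Thus $s(q+z)\ge c\varepsilon\ell-C\ell^2>0$, because $\ell\le\varepsilon^2$.

The case $\mu=0$ shows that no halving occurs. The whole range of $\mu$ shows that the non-adversarial end of the next bracket lies below $(1-\mu_0)\tilde x_t$. Hence $\|x_{t+1}\|\le(1-\mu_0+\theta)\|\tilde x_t\|$.

Let $E_t$ denote any quantity of size $O(\varepsilon(\omega_t+1/t))$. Expanding the squared norms with (6) gives
$$\log\frac{\|\tilde y_t\|}{\|y_t\|}=\omega\chi+O(\varepsilon\omega),\qquad \log\frac{\|\tilde x_t\|}{\|x_t\|}=\omega m^2\chi+\frac\lambda{2t}+E_t.$$
Combining these estimates, and using $\theta=o(\omega)$, we get
$$\log\frac{\|y_{t+1}\|}{\|y_t\|}\le-\omega\,\big(2(1-\chi)-C\varepsilon\big), \tag{7}$$
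$$\log\frac{m_{t+1}}{m_t}=\omega\chi(1-m^2)-\frac\lambda{2t}+E_t, \tag{8}$$
$$\log\frac{\|x_t\|}{\|x_{t+1}\|}\ge\omega(1-m^2)-\frac\lambda{2t}+E_t. \tag{9}$$

*Step 4: Regularity persists.* The point $\tilde y_t$ is within $2\varepsilon^2$ of $y_t$. It therefore lies in $\mathcal C$ and has norm at most $2\rho_1$. By (5) and (7),
$$\|y_{t+1}\|\le\begin{cases}e^{-\zeta\omega_t}\|y_t\|&\text{if }\|y_t\|\ge\rho',\\ \rho'+2\varepsilon^2\le\bar\rho&\text{otherwise.}\end{cases} \tag{10}$$
Hence $y_{t+1}\in\Omega(\rho_1)$. By (8), $m_{t+1}\le m_te^{3\omega_t/2}\le m_t+2a_t$.

Finally, $\omega_tm_t^2\le a_t\le C/t$, so (9) gives
$$\log\frac{\ell_{t+1}}{\ell_t}\le\frac Ct-\frac{\ell_t}{2\rho_1}.$$
For large $t_0$, this shows that $\ell_t$ at most doubles, and that it decreases whenever $\ell_t\ge\varepsilon^2/2$. Thus every time in $[t_0,T]$ is regular.

*Step 5: The features settle early.* Let $T_1=\lceil\varepsilon^{2/\lambda}T\rceil$. We claim that $\|y_t\|\le\bar\rho$ for all $t\in[T_1,T]$. By (10), this bound persists once it holds.

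Suppose that it fails throughout $[t_0,T_1]$. Then (10) gives
$$\sum_{t_0\le t<T_1}\omega_t\le\zeta^{-1}\log(\rho_1/\rho_-).$$
Summing (8), we find $m_t\le C\sigma(t_0/t)^{\lambda/4}$ for $t_0\le t\le T_1$. This is $o(\sigma)$ on $[T_1/2,T_1)$. By (3), the sum of $a_t$ over that interval is at least $c_\varepsilon\sigma$. Hence the sum of $\omega_t=a_t/m_t$ tends to infinity, a contradiction.

*Step 6: Comparison with the Bessel ratio.* For $t\in[T_1,T]$, put $w_t=\bar\rho/\|x_t\|$, so that $m_t\le w_t\le Cm_t\le C\sigma$. Define
$$F_t(u)=u+a_t(1-u^2)-\frac\lambda{2t}u.$$
Exponentiate (8) and (9), using $w_t\omega_t(1-m_t^2)\ge a_t(1-w_t^2)$ in the latter. This gives
$$m_{t+1}\le F_t(m_t)+\frac{C\varepsilon\sigma}t,\qquad w_{t+1}\ge F_t(w_t)-\frac{C\varepsilon\sigma}t.$$

Let $R(t)=R_\gamma(\kappa_t)$. Since $\gamma a_t/\kappa_t=\lambda/(2t)$, equation (2) becomes
$$R'(t)=a_t(1-R(t)^2)-\frac\lambda{2t}R(t).$$
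Differentiating, and using (3) and $R(t)\le\min(1,\kappa_t)$, gives $R''(t)=O(\sigma/t^2)$. Hence $R(t+1)=F_t(R(t))+O(\sigma/t^2)$.

On the bounded range of nonnegative values involved, $0\le F_t'\le1-\lambda/(2t)$. Therefore $\Delta_t=\max\{m_t-R(t),\,R(t)-w_t,\,0\}$ satisfies
$$\Delta_{t+1}\le\Big(1-\frac\lambda{2t}\Big)\Delta_t+\frac{C\varepsilon\sigma}t.$$
As $\Delta_{T_1}=O(\sigma)$, we conclude that
$$\Delta_T\le(T_1/T)^{\lambda/2}\Delta_{T_1}+C\varepsilon\sigma=O(\varepsilon\sigma).$$

Since $R(T)\asymp\sigma$ and $\rho_-/m_T\le\|x_T\|=\bar\rho/w_T$, it follows that
$$\rho_--C\varepsilon\le\|x_T\|R(T)\le\bar\rho+C\varepsilon.$$
Also $R(T)\sim R_\gamma(\kappa)$. Letting $\varepsilon\downarrow0$ and then $\bar\rho\downarrow\rho_+$ proves the distortion bounds.

If $\rho_-=\rho_+=\rho$, Step 5 gives $\|y_T\|\to\rho$ in probability. Every point of norm $\rho$ in $\Omega(\rho_1)$ is stationary, so compactness gives $\cos\angle(y_T,\nabla s(y_T))\to1$. Multiplying this cosine by $m_T=(1+o_P(1))R_\gamma(\kappa)$ gives $\cos\angle(x_T,\nabla S(x_T))$. ∎

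### C. Proof of Theorem 2

In this proof, $\tau=\alpha^{-1/2}$ is small, and $o(1)$ refers to $d\to\infty$ with $\alpha$ fixed. For $t\in[T/4,T]$,
$$a_t\asymp\frac1{\tau T},\qquad \eta_t^2\asymp\tau a_t.$$

Let $e$ be the point of $\bar A$ nearest to the origin, and put $P=I-ee^\top$. Define
$$W=-\frac{P\nabla^2S(e)P}{\|\nabla S(e)\|},\qquad H=P+W,\qquad G_t=H\prod_{j=t}^{T-1}(I-2a_jH).$$
Convexity gives $S\le0$ on the hyperplane $e+e^\perp$. Thus $W\succeq0$ and $P\preceq H\preceq CP$.

Let $p_t$ be the point where the ray through $x_t$ enters $\bar A$, and let $n_t$ be the inner unit normal there. Put $r_t=\langle n_t,\hat x_t\rangle\ge0$ and $z_t=P\hat x_t$. Convexity gives $\langle n_t,e-p_t\rangle\ge0$ and $\langle e,p_t\rangle\ge1$. Hence
$$r_t\le1/\|p_t\|,\qquad \|p_t-e\|^2\le\|p_t\|^2-1. \tag{11}$$

We have $\|x_t-p_t\|\le\Lambda\theta=o(d^{-3/2})$ and $1/d\le\delta_t\le\Lambda/d$. By Taylor expansion, a probe label equals $\operatorname{sign}\langle n_t,u\rangle$ with probability tending to one, uniformly in the state. Apply Lemma 1 with a union bound over $t\in[T/4,T)$. With probability tending to one, uniformly in $t$,
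$$\langle b,v_t\rangle=c_t\big(\langle b,n_t\rangle+o(\|b\|)\big)\quad\text{for }b\in\{n_t,\hat x_t,G_{t+1}z_t\},$$
$$v_t^\top G_{t+1}v_t=\tfrac1d\operatorname{tr}G_{t+1}+o(\|G_{t+1}\|).$$
We work on this event.

*Step 1: Localization.* For $0\le\mu\le2a_t$, put $h=(1-\mu)(x_t+\eta_t\|x_t\|v_t)-p_t$. Then
$$\|h\|=O(\eta_t),\qquad \langle n_t,h\rangle\ge\|x_t\|\big((1-o(1))a_t-\mu r_t\big).$$
By Taylor expansion, $p_t+h\in A$ whenever $\langle n_t,h\rangle>\Lambda^2\|h\|^2/2$. Since $r_t(2-r_t)\le1$, this holds for $0\le\mu\le(1-C\tau)(2-r_t)a_t$.

As in Appendix B, no halving occurs, and
$$\log\frac{\|x_{t+1}\|}{\|x_t\|}\le-2a_t(1-r_t)+C\tau a_t\le-a_t\big(c\log\|x_t\|-C\tau\big).$$
The second inequality uses (11) and $1\le\|p_t\|\le\Lambda$. Iterating from $T/4$ gives $\log\|x_t\|=O(\tau)$ for $t\in[T/2,T]$. By (11), $\|p_t-e\|$ and $\|z_t\|$ are then $O(\sqrt\tau)$.

*Step 2: Expansion.* We have $Pp_t=\|p_t\|z_t=z_t+O(\tau^{3/2})$. Expanding $S(p_t)=0$ at $e$ gives first $\langle e,p_t-e\rangle=O(\tau)$, and then
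$$\langle e,p_t-e\rangle=\tfrac12z_t^\top Wz_t+O(\tau^{3/2}).$$
Expanding $\|p_t\|$ and $\nabla S(p_t)$ in the same way, we obtain
$$\|x_t\|=1+\tfrac12z_t^\top Hz_t+O(\tau^{3/2}),\quad Pn_t=-Wz_t+O(\tau),\quad r_t=1-O(\tau). \tag{12}$$

The update is $z_{t+1}=(z_t+\eta_tPv_t)/\|\hat x_t+\eta_tv_t\|$. The squared denominator equals $1+2a_t+O(\tau a_t)$. Consequently,
$$z_{t+1}^\top G_{t+1}z_{t+1}=z_t^\top G_{t+1}(I-2a_tH)z_t+\frac{\eta_t^2}d\operatorname{tr}G_{t+1}+O\big(a_t\|G_{t+1}\|\tau^{3/2}\big). \tag{13}$$
The first term on the right is $z_t^\top G_tz_t$.

*Step 3: Telescoping.* All sums now run over $T/2\le t<T$. Since $\|G_t\|\le Ce^{-c(T-t)/(\tau T)}$,
$$\sum_t a_t\|G_{t+1}\|=O(1),\qquad \sum_t a_t\|G_{t+1}\|\frac{T-t}T=O(\tau).$$
Moreover,
$$\sum_t2a_tG_{t+1}=I-\prod_t(I-2a_tH)=P+O(e^{-c/\tau}).$$
We also have $\eta_t^2/a_t=(\eta_T^2/a_T)(1+O((T-t)/T))$. Summing (13) therefore gives
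$$z_T^\top Hz_T=\frac{\eta_T^2}{2a_T}+O(\tau^{3/2}).$$
The theorem follows from (12), because $\eta_T^2/(4a_T)=\gamma/(2\kappa_T)\to\sqrt{\pi\gamma/(32\alpha)}$. ∎

### D. Proof of Theorem 3

We use the following theorem of Hargé [18]. Let $g$ be a standard Gaussian vector, and let the law of $X$ have a log-concave density with respect to that of $g$. Then
$$\mathbb Ef(X-\mathbb EX)\le\mathbb Ef(g)\quad\text{for every convex }f. \tag{14}$$

**Lemma 2.** *Let $Z$ be a standard Gaussian vector. Make $Q$ adaptive queries, each asking whether $Z$ lies in an affine halfspace. If $h$ is determined by the answers and $\|h\|\le1$, then, uniformly in the dimension and the strategy,*
$$\langle Z,h\rangle\le\sqrt{2Q/\pi}+O_P(Q^{1/4}).$$

*Proof.* Let $\mathbb E_j$ denote expectation given the first $j$ answers, and put $M_j=\mathbb E_jZ$. Each posterior is a Gaussian restricted to a convex set, so (14) applies to it. In particular, its covariance is at most $I$.

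Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Suppose that the next halfspace $D$ has posterior probability $p=1-\Phi(u)\in(0,1)$. For every unit vector $b$, (14) gives
$$\mathbb E_j[\langle b,Z-M_j\rangle\mathbf 1_D]\le\mathbb E_j(\langle b,Z-M_j\rangle-u)_++up\le\varphi(u).$$
Comparing a square with its circumscribed disc in the Gaussian plane gives $(1-2p)^2\le1-e^{-u^2}$. Therefore
$$\mathbb E_j\|M_{j+1}-M_j\|^2=\frac{\|\mathbb E_j[(Z-M_j)\mathbf 1_D]\|^2}{p(1-p)}\le\frac{\varphi(u)^2}{p(1-p)}\le\frac2\pi. \tag{15}$$
If $p\in\{0,1\}$, the increment vanishes.

To turn (15) into a bound in probability, split the queries into $J=O(\sqrt Q)$ blocks of length at most $L=\lceil\sqrt Q\rceil$. Let $V_i$ be the posterior mean before block $i$, and let $\Delta_i$ be its increment over that block. Then
$$\|M_Q\|^2=\sum_i\|\Delta_i\|^2+2\sum_i\langle V_i,\Delta_i\rangle.$$
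Given the earlier blocks, $\Delta_i$ is centered and has covariance at most $I$. The second sum thus has mean zero and variance at most $\sum_i\mathbb E\|V_i\|^2\le JQ$.

By (15), the conditional means of the terms in the first sum add up to at most $2Q/\pi$. Suppose that an outcome of block $i$ has conditional probability $p$ and increment $\Delta$. Jensen's inequality and (14) give $pe^{\langle b,\Delta\rangle}\le e^{\|b\|^2/2}$ for all $b$. Hence $\|\Delta\|^2\le2\log(1/p)$.

There are at most $2^L$ outcomes, so $\log(1/p)$ exceeds $L\log2+u$ with probability at most $e^{-u}$. It follows that $\mathbb E\|\Delta_i\|^4=O(L^2)$. After its conditional means are subtracted, the first sum has variance $O(JL^2)$.

Chebyshev's inequality now gives $\|M_Q\|^2\le2Q/\pi+O_P(Q^{3/4})$. The lemma follows because $\mathbb E\langle Z-M_Q,h\rangle^2\le1$. ∎

We turn to the theorem. Our bounds are uniform over deterministic attacks, so we may fix the internal randomness. We may also assume $x'\ne0$.

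Put $N=Q+1$. Apply Gram–Schmidt to the projections onto $\tilde x_0^\perp$ of the queries and the output, inserting an arbitrary new direction whenever a projection is dependent on earlier ones. This gives orthonormal vectors $b_1,\dots,b_N$, where $b_j$ is determined by the first $j-1$ labels.

Those labels are in turn determined by $Ob_1,\dots,Ob_{j-1}$. Given these vectors, invariance of Haar measure makes $Ob_j$ uniform on the unit sphere of their orthogonal complement in $\tilde x_0^\perp$. Thus $(Ob_j)_{j\le N}$ is a uniformly random orthonormal frame.

Let $h\in\mathbb R^N$ have entries $\langle b_j,x'\rangle/\|x'\|$. It is determined by the labels, and $\|h\|\le1$. For a fixed unit vector $f\in\mathbb R^k$, decompose $U^\top f$ along $\tilde x_0$ and its orthogonal complement. This gives
$$\frac{\langle f,UOx'\rangle}{\|x'\|}\le o(\sigma)+\frac{\langle Z,h\rangle_+}{\sqrt{d-1}}, \tag{16}$$
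where $Z$ is distributed as the first $N$ coordinates of a uniform point on the sphere of radius $\sqrt{d-1}$ in $\mathbb R^{d-1}$. A successful attack requires $\|UOx'\|\ge\rho$.

*Part (a).* Take $f=1$, so that success requires $UOx'>\rho$. Each label tests whether $Z$ lies in a halfspace determined by the earlier labels.

With $D=d-1$, the density of $Z$ relative to the standard Gaussian is
$$\frac{\Gamma(D/2)}{\Gamma((D-N)/2)}\Big(\frac2D\Big)^{N/2}\Big(1-\frac{\|z\|^2}D\Big)_+^{(D-N-2)/2}e^{\|z\|^2/2}.$$
As in [19], it is largest at $\|z\|^2=N+2$. By Stirling's formula, its value there is $(1+o(1))(1-N/D)^{-1/2}$, which is bounded. Events of vanishing Gaussian probability therefore have vanishing probability for $Z$.

Lemma 2 gives $\langle Z,h\rangle\le(1+o_P(1))\sqrt{2Q/\pi}$, and (16) proves (a).

*Part (b).* The direction of $Z$ is uniform on $\mathbb S^Q$, and $\|Z\|^2=(1+o_P(1))Q$. For a fixed $h$ with $\|h\|\le1$ and for $0<c<1$, the spherical cap bound gives
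$$\mathbb P(\langle Z,h\rangle\ge c\|Z\|)\le(1-c^2)^{Q/2}.$$
The attack has at most $2^Q$ possible values of $h$, and $2^Q(1-c^2)^{Q/2}\to0$ whenever $c^2>3/4$. Hence $\langle Z,h\rangle\le(1+o_P(1))\sqrt{3Q/4}$.

Applying (16) on an arbitrarily fine finite net of unit vectors $f$ gives
$$\frac{\|UOx'\|}{\|x'\|}\le(1+o_P(1))\sqrt{\frac{3Q}{4d}},$$
which proves (b). ∎

### E. Proof of Proposition 1

Let $m_t=\|Ux_t\|/\|x_t\|$, and let $\eta\le t^{-q}$ be the relative step actually taken at time $t$. Then
$$m_{t+1}\|\hat x_t+\eta v_t\|\le m_t+\eta\|Uv_t\|,\qquad \|\hat x_t+\eta v_t\|\ge1-\eta|\langle\hat x_t,v_t\rangle|.$$
Since $m_{t+1}\le1$, this yields
$$m_{t+1}\le m_t+t^{-q}\big(\|Uv_t\|+|\langle\hat x_t,v_t\rangle|\big).$$
By (4),
$$\mathbb Em_T\le m_1+(\sqrt k+1)\sum_{t<T}t^{-q}\sqrt{B_t/d}=m_1+O(T^{1/2-q}\sigma)=o(\sigma).$$
The claim follows from Markov's inequality and $\|x_T\|\ge\rho/m_T$. ∎
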